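\documentclass[12pt,a4paper]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Affective interdependence and welfare:\\ a max-min proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \textit{purely affective interaction}, other people matter to an individual only through their utility levels. Heifetz, Minelli and Polemarchakis showed that equilibria are Pareto optimal when utility functions are smooth and the identity minus the Jacobian of mutual affection is everywhere a P-matrix. Their proof rests on a global theorem of Gale and Nikaido. We give a short, self-contained proof that maximizes one function over a box and solves one system of linear equations. It uses no induction, no theorem of the alternative and no degree theory.

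\bigskip
\noindent\textbf{Key words}: purely affective interaction, Pareto optimality, P-matrices.

\noindent\textbf{JEL classification}: C62, D62.
\end{abstract}

\section{Introduction}

\textit{Purely affective interaction} describes individuals whose utility is determined by what they do themselves and by how well off the others are. Sympathy and spite are both allowed. Here, we give an elementary proof that, if utility functions are smooth and affection is non-explosive, these externalities cause no inefficiency.

\citet*{rayvohra20} established the optimality of Nash equilibria for continuous interactions in which the system of interdependent utilities is bounded and has a unique solution, for the whole group and for each subgroup. \citet*{hmp23} dispensed with boundedness, and with the existence of a solution at every profile of actions. They assumed instead that utility functions are smooth and that the identity minus the Jacobian of mutual affection has positive principal minors everywhere. Their main result, Theorem 1 below, is that every parametric equilibrium is then Pareto optimal.

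Their proof is a reduction to Theorem 3 of \citet*{galenikaido65}: if a differentiable map $G$ on a rectangle has a Jacobian with positive principal minors everywhere, then $b\geq a$ and $G(b)\leq G(a)$ force $b=a$. All the difficulty lies in that theorem, and the special form of affective interaction does not remove it (Example 1). Gale and Nikaido first settle the linear case, by induction on the dimension. They derive from it a uniform estimate, by compactness, and a direction of strict decrease, by a theorem of the alternative. For the nonlinear case, they use the estimate to show that the solution $a$ is isolated, and select a minimal element among the other solutions. They rule it out by the direction of decrease if it is interior, and by a second induction if it lies on a face.\footnote{See also \citet*{nikaido68} and \citet*{morerheinboldt73}. Univalence under weaker conditions has been obtained by topological methods, as in \citet*{mascolell79} and \citet*{garciazangwill79}, and global inversion theorems by mountain-pass arguments, as in \citet*{katriel94}.}

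We replace these steps by one maximization. Given a supposed Pareto improvement, we maximize the smallest weighted surplus among the individuals who gain relative to the equilibrium. At the maximum, the Jacobian of their weighted surpluses is invertible, so that all of them can be raised at once, a contradiction. The linear case needs no separate treatment, and the only facts we use beyond calculus are the multilinearity of the determinant and the existence of a maximum of an upper semicontinuous function on a compact set.

The ingredients have precedents. To maximize a minimum taken over the support of a vector is the device of \citet*{collatz42} and \citet*{wielandt50} in Perron--Frobenius theory. The invertibility of a P-matrix plus a non-negative diagonal matrix is classical \citep*{fiedlerptak62}, and facts of this kind serve to exclude spurious stationary points in complementarity problems \citep*{facchineisoares97}. A perturbation that improves several inequalities at once appears in the proof of Gale and Nikaido. What we believe to be new is the function to be maximized, which makes the rest of their argument unnecessary.

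After the proof, we recover from it the results of Heifetz, Minelli and Polemarchakis that link parametric and Nash equilibria. We also observe that, for optimality, the principal minors need only be non-negative, provided they are positive at consistent profiles. We do not revisit their results on local dominance.

\section{Purely affective interaction}

The model is that of \citet*{hmp23}. Each individual $i=1,\ldots,n$ chooses an action $x_i\in X_i$, and her utility is $V_i(x_i,u_{-i})$, where $u_{-i}$ lists the utility levels of the others. A profile of actions $x\in X=\prod_i X_i$ thus determines a map from $\mathbb{R}^n$ to itself,
\[
V_x(u)=\left(V_i(x_i,u_{-i}) : i=1,\ldots,n\right).
\]
For vectors, $u\geq v$ is meant coordinate by coordinate, and $u>v$ means $u\geq v$ and $u\neq v$.

A pair $(x,u)$ is \textit{consistent} if $V_x(u)=u$. A consistent pair $(x^*,u^*)$ is a \textit{parametric equilibrium} if no individual has a better action against the utility levels of the others:
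\[
V_x(u^*)\leq u^*,\qquad x\in X.
\]
It is \textit{Pareto optimal} if no consistent pair $(\tilde x,\tilde u)$ has $\tilde u>u^*$.

\begin{assumption}
The sets $X_i$ are open subsets of Euclidean spaces, and the functions $V_i$ are of class $C^2$.
\end{assumption}

We write $J_x(u)$ for the Jacobian of $V_x$ at $u$. For a square matrix $A$ and a set of indices $T$, we write $A_T$ for the submatrix with rows and columns in $T$, and we set $\det A_\emptyset=1$. The matrix $A$ is a \textit{P-matrix} if $\det A_T>0$ for every $T$.

\begin{assumption}[Non-explosive mutual affection]
$I-J_x(u)$ is a P-matrix at all $(x,u)\in X\times\mathbb{R}^n$.
\end{assumption}

This assumption enters only through a classical identity.

\begin{lemma*}
If $A$ is a square matrix with indices in $S$ and $D=\operatorname{diag}(d_i:i\in S)$, then
\begin{equation}\label{det}
\det(A+D)=\sum_{T\subseteq S}\det A_T\prod_{i\in S\setminus T}d_i .
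\end{equation}
In particular, $A+D$ is invertible if $A$ is a P-matrix and all $d_i\geq0$.
\end{lemma*}

\begin{proof}
Expand the determinant by linearity in each column. The term that takes the columns in $T$ from $A$ and the others from $D$ is the one displayed. In the particular case, no term is negative and the term $T=S$ is positive.
\end{proof}

\begin{theorem}[Heifetz, Minelli and Polemarchakis]
If Assumptions 1 and 2 hold, every parametric equilibrium $(x^*,u^*)$ is Pareto optimal.
\end{theorem}

\begin{proof}
Suppose that $(\tilde x,\tilde u)$ is consistent and $\tilde u>u^*$. With $F(u)=u-V_{\tilde x}(u)$, consistency and the equilibrium condition give
\begin{equation}\label{start}
\tilde u>u^*,\qquad F(\tilde u)=0\leq F(u^*).
\end{equation}
Choose $c\in\mathbb{R}^n$ with $c_i>\tilde u_i$ for all $i$. On the box $B=\{u: u^*\leq u\leq c\}$, define
\[
g_i(u)=-(c_i-u_i)F_i(u),\qquad S(u)=\{i:u_i>u_i^*\},
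\]
and
\[
W(u)=\min_{i\in S(u)}g_i(u)\quad\text{for } u\neq u^*,\qquad W(u^*)=0.
\]

\textit{The function $W$ has a maximum.} It suffices that $W$ be upper semicontinuous. If $u\neq u^*$, then $S(v)\supseteq S(u)$ for $v\in B$ near $u$, and so $W(v)\leq\min_{i\in S(u)}g_i(v)$. This bound is continuous in $v$ and equals $W(u)$ at $u$. At $u^*$, use the bound $W(v)\leq\max\{0,g_1(v),\ldots,g_n(v)\}$, which is continuous and, by (\ref{start}), vanishes at $u^*$.

Since $W(\tilde u)=0$, the maximum is non-negative. If it is zero, let $\hat u=\tilde u$; otherwise, let $\hat u$ be any maximizer. In both cases $\hat u\neq u^*$ and $\hat u_i<c_i$ for all $i$, because $W\leq0$ at $u^*$ and wherever some $u_i=c_i$.

\textit{The maximum can be exceeded.} Let $S=S(\hat u)$ and $A=I-J_{\tilde x}(\hat u)$. For $i\in S$ we have $g_i(\hat u)\geq W(\hat u)\geq0$, and hence
\[
d_i=\frac{-F_i(\hat u)}{c_i-\hat u_i}\geq0 .
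\]
By the Lemma, $A_S+\operatorname{diag}(d_i:i\in S)$ is invertible. There is thus $h\in\mathbb{R}^n$, zero outside $S$, with $(Ah)_i+d_ih_i=-1$ for all $i\in S$. For these $i$, the product rule gives
\[
\frac{d}{dt}\,g_i(\hat u+th)\Big|_{t=0}
=-(c_i-\hat u_i)\left((Ah)_i+d_ih_i\right)=c_i-\hat u_i>0 .
\]
Only the coordinates in $S$ move, and they satisfy $u_i^*<\hat u_i<c_i$. For small $t>0$, therefore, $\hat u+th$ lies in $B$ and $S(\hat u+th)=S$. It follows that $W(\hat u+th)>W(\hat u)$, a contradiction.
\end{proof}

In words, $-F_i(u)$ is the surplus of the utility that individual $i$ experiences over the level attributed to her. The weight $c_i-u_i$ keeps the maximum off the upper faces of the box. Taking the minimum only over those who gain deals with all the lower faces at once, which is why no induction is needed.

\subsection*{The induced game}

The proof used nothing about $F$ except that it is a differentiable map from $\mathbb{R}^n$ to itself whose Jacobian is everywhere a P-matrix. No such map, then, satisfies (\ref{start}) at any pair of points. A standard change of signs turns this into a known result \citep*{nikaido68,morerheinboldt73}. Write $F_x(u)=u-V_x(u)$.

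\begin{claim}
If Assumptions 1 and 2 hold, then for every $x$ and all $u\neq v$ there is an individual $i$ with
\[
(u_i-v_i)\left(F_{x,i}(u)-F_{x,i}(v)\right)>0 .
\]
\end{claim}

\begin{proof}
If not, there is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\Sigma(u-v)>0$ and $\Sigma(F_x(u)-F_x(v))\leq0$. The Jacobian of the map $G(z)=\Sigma\left(F_x(\Sigma z)-F_x(u)\right)$ is $\Sigma(I-J_x(\Sigma z))\Sigma$, which has the same principal minors as $I-J_x(\Sigma z)$. Yet $\Sigma u>\Sigma v$ and $G(\Sigma u)=0\leq G(\Sigma v)$, which is (\ref{start}) for $G$.
\end{proof}

In particular, at most one profile of utility levels is consistent with $x$. Where it exists, we denote it by $U(x)$, and we call $U$ the \textit{induced game}.

\begin{theorem}
Let Assumptions 1 and 2 hold, and let $(x^*,u^*)$ and $(x,u)$ be consistent, with $x_j=x_j^*$ for $j\neq i$. Then $u_i-u_i^*$ and $V_i(x_i,u^*_{-i})-u_i^*$ are both positive, both zero or both negative.
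\end{theorem}

\begin{proof}
If $u=u^*$, both are zero. Otherwise, note that $F_x(u)-F_x(u^*)=V_x(u^*)-u^*$ vanishes in every coordinate $j\neq i$. The inequality of Claim 1 must then hold for $i$, and it says that the product of the two numbers is positive.
\end{proof}

Theorems 2 and 3 and Corollary 1 of \citet*{hmp23} follow at once from this and Theorem 1.

\begin{corollary}
Let Assumptions 1 and 2 hold. At a parametric equilibrium, no unilateral deviation at which $U$ is defined is profitable in the induced game. If $U$ is defined on all of $X$ and $x^*$ is a Nash equilibrium of $U$, then $(x^*,U(x^*))$ is a parametric equilibrium, and it is Pareto optimal.
\end{corollary}

\subsection*{Weaker conditions}

The proof of Theorem 1 does not need the full force of its assumptions.

\begin{proposition}
Let the action sets be arbitrary, and let each $V_x$ be differentiable. Suppose that the principal minors of $I-J_x(u)$ are non-negative at every $(x,u)$ and positive at every consistent $(x,u)$. Then every parametric equilibrium is Pareto optimal.
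\end{proposition}

\begin{proof}
Only the invertibility of $A_S+\operatorname{diag}(d_i:i\in S)$ has to be checked again. If the maximum of $W$ is zero, then $\hat u=\tilde u$ is consistent with $\tilde x$, so $A$ is a P-matrix and the Lemma applies. If the maximum is positive, then $d_i>0$ for all $i\in S$. In (\ref{det}), no term is then negative and the term $T=\emptyset$ is positive.
\end{proof}

\section{Examples}

The first example shows that Theorem 1 is as strong as the result it was originally deduced from, for $C^2$ maps on all of $\mathbb{R}^m$. The second delimits Proposition 1.

\begin{example}[From optimality back to Gale--Nikaido]
Let $G:\mathbb{R}^m\to\mathbb{R}^m$ be of class $C^2$, with Jacobian $G'$ everywhere a P-matrix, and fix $a\in\mathbb{R}^m$. Consider two groups of $m$ individuals, with actions $x,y\in\mathbb{R}^m$, utility levels $v,w\in\mathbb{R}^m$, and utility functions
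\begin{align*}
V_i&=w_i-x_i^2,\\
V_{m+i}&=v_i-G_i(v)+G_i(a)-y_i^2,\qquad i=1,\ldots,m.
\end{align*}
No utility function depends on the individual's own utility level, and
\[
I-J=\begin{pmatrix} I&-I\\ G'(v)-I&I\end{pmatrix}.
\]
Take the principal submatrix with indices $S$ in the first group and $T$ in the second. The Schur complement of its upper left block has the columns of $G'(v)_T$ in positions $S\cap T$, and unit columns in positions $T\setminus S$. The minor is therefore $\det G'(v)_{S\cap T}>0$, and Assumption 2 holds.

The profile $x=y=0$, $v=w=a$ is a parametric equilibrium. If $b>a$ and $G(b)\leq G(a)$, the profile $x=0$, $y_i=\sqrt{G_i(a)-G_i(b)}$, $v=w=b$ would be a consistent Pareto improvement. Theorem 1 thus implies that no such $b$ exists.
\end{example}

\begin{example}[Vanishing minors]
For $x_1,x_2\in(-1,1)$, let
\[
V_1=2-x_1^2+\sin u_2,\qquad V_2=2-x_2^2+\sin u_1 .
\]
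The principal minors of $I-J$ are $1$, $1$ and $1-\cos u_1\cos u_2$. They are non-negative, but the last is zero at $u=0$, so Assumption 2 fails. It is zero only where $\sin u_1=\sin u_2=0$. No such point is consistent, since consistency would give $u_1=2-x_1^2\in(1,2]$, where the sine is positive. By Proposition 1, the parametric equilibrium with $x=0$ and $u_1=u_2=s$, where $s=2+\sin s$, is Pareto optimal.

Positivity at consistent profiles cannot simply be dropped. With
\[
V_1=u_2-x_1^2,\qquad V_2=u_1-x_2^2,
\]
the principal minors are $1$, $1$ and $0$. For every real $s$, the profile $x=0$, $u=(s,s)$ is a parametric equilibrium, and none of these is Pareto optimal.
\end{example}

\begin{thebibliography}{99}

\bibitem[Collatz(1942)]{collatz42}
L. Collatz. Einschlie{\ss}ungssatz f\"ur die charakteristischen Zahlen von Matrizen. \textit{Mathematische Zeitschrift}, 48:221--226, 1942.

\bibitem[Facchinei and Soares(1997)]{facchineisoares97}
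F. Facchinei and J. Soares. A new merit function for nonlinear complementarity problems and a related algorithm. \textit{SIAM Journal on Optimization}, 7:225--247, 1997.

\bibitem[Fiedler and Pt\'ak(1962)]{fiedlerptak62}
M. Fiedler and V. Pt\'ak. On matrices with non-positive off-diagonal elements and positive principal minors. \textit{Czechoslovak Mathematical Journal}, 12:382--400, 1962.

\bibitem[Gale and Nikaido(1965)]{galenikaido65}
D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. \textit{Mathematische Annalen}, 159:81--93, 1965.

\bibitem[Garcia and Zangwill(1979)]{garciazangwill79}
C. B. Garcia and W. I. Zangwill. On univalence and P-matrices. \textit{Linear Algebra and its Applications}, 24:239--250, 1979.

\bibitem[Heifetz et~al.(2023)Heifetz, Minelli, and Polemarchakis]{hmp23}
A. Heifetz, E. Minelli, and H. Polemarchakis. Affective interdependence and welfare. arXiv:2305.10165, 2023.

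\bibitem[Katriel(1994)]{katriel94}
G. Katriel. Mountain pass theorems and global homeomorphism theorems. \textit{Annales de l'Institut Henri Poincar\'e, Analyse non lin\'eaire}, 11:189--209, 1994.

\bibitem[Mas-Colell(1979)]{mascolell79}
A. Mas-Colell. Homeomorphisms of compact, convex sets and the Jacobian matrix. \textit{SIAM Journal on Mathematical Analysis}, 10:1105--1109, 1979.

\bibitem[Mor\'e and Rheinboldt(1973)]{morerheinboldt73}
J. Mor\'e and W. Rheinboldt. On P- and S-functions and related classes of $n$-dimensional nonlinear mappings. \textit{Linear Algebra and its Applications}, 6:45--68, 1973.

\bibitem[Nikaido(1968)]{nikaido68}
H. Nikaido. \textit{Convex Structures and Economic Theory}. Academic Press, 1968.

\bibitem[Ray and Vohra(2020)]{rayvohra20}
D. Ray and R. Vohra. Games of love and hate. \textit{Journal of Political Economy}, 128:1789--1825, 2020.

\bibitem[Wielandt(1950)]{wielandt50}
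H. Wielandt. Unzerlegbare, nicht negative Matrizen. \textit{Mathematische Zeitschrift}, 52:642--648, 1950.

\end{thebibliography}

\end{document}
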